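\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\newcommand{\dd}{\mathrm d}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\CvM}{\mathrm{CvM}}
\newcommand{\cb}{\overline\chi}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\title{The worst-case asymptotic size of weighted goodness-of-fit tests for mixture distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaigall's goodness-of-fit tests for a weighted mixture have asymptotic size $\alpha$ if the distributions of the independent observations converge. Their worst-case asymptotic size without this assumption is studied, in terms of the limit $\kappa>1$ of $n$ times the sum of the squared weights. For the univariate Cram\'er-von-Mises test of a specific distribution, it is equivalent to an explicit constant times $\alpha^{\theta}\log(1/\alpha)^{-(1-\theta)/2}$ as $\alpha\downarrow0$. The exponent $\theta=\theta(\kappa)$ is given by elliptic integrals and decreases from $1$ to $4/\pi^2$. The least favourable weights change their type at $\kappa=1.596\dots$, where $\theta=2/\pi$. At the level $5\%$, the supremum of the size over all $\kappa$ is $17.4\%$. The limiting weight distributions for which this test keeps its level are characterized. In dimension $m\ge2$, the worst-case size is one for the Cram\'er-von-Mises test and has the exact order $\alpha\log(1/\alpha)^{m-1}$ for the Kolmogorov-Smirnov test. With an estimated normal mean, both tests can have asymptotic size one for triangular arrays.
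\end{abstract}

\section{Introduction}\label{intro}
Empirical distribution functions of independent observations with different distributions are studied, e.g., by van Zuijlen \cite{zui}, Shorack \cite{sho}, Shorack and Wellner \cite[Chapter 25]{sw} and Einmahl and He \cite{eh}. A recurring message is that heterogeneity lowers the variance, so that critical values from the identically distributed case are on the safe side. The following situation shows why this can fail for weighted data.

\medskip
Suppose one observation $X_i$ with distribution function $F_i$ is taken from each of $n$ independent sources, and source $i$ has a known share $\alpha_{i,n}$ in the population of interest. The question is whether the population distribution $\sum_i\alpha_{i,n}F_i$ equals a given $G_n$. Gaigall \cite{gai} compares $\sum_i\alpha_{i,n}\I(X_i\le x)$ with $G_n(x)$ by a Kolmogorov-Smirnov or Cram\'er-von-Mises statistic, and simulates the critical value from $n$ observations with common distribution $G_n$. He proves that the tests have asymptotic size $\alpha$ if $F_i$ converges uniformly to a continuous limit. Now, the fluctuations of the weighted empirical distribution function are governed by a second mixture, whose weights are proportional to $\alpha_{i,n}^2$. Convergence of $F_i$ makes the two mixtures agree in the limit. Without it, they can differ, to an extent limited by
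\[
\kappa=\lim_{n\to\infty}n\sum_{i=1}^n\alpha_{i,n}^2,
\]
the design effect of Kish \cite{kis}. The aim here is to find out how large the size can then become.

\medskip
Section \ref{spec} treats hypotheses given by a specific distribution. The main result is Theorem \ref{main}. For the univariate Cram\'er-von-Mises test and every $\kappa>1$, it gives the worst-case asymptotic size up to an absolute constant at all levels, and up to a factor $1+o(1)$ as $\alpha\downarrow0$. The extremal example satisfies all assumptions of \cite[Section 2]{gai} except the convergence of $F_i$. Prescribed weights, the Kolmogorov-Smirnov test and higher dimensions follow. Section \ref{fam} gives an example with an estimated parameter. Section \ref{num} contains numerical values and Section \ref{proofs} the proofs. The tests of homogeneity, symmetry and independence in \cite{gai} are not treated.

\medskip
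Weak convergence of weighted empirical processes with arbitrary distributions is established in \cite{sho}. Together with Anderson's inequality \cite{and}, it essentially gives the two positive statements below, Theorem \ref{given} a) and Theorem \ref{ks} a), which are included for comparison. Rao and Scott \cite{rs} describe the effect of a survey design on chi-square tests by eigenvalues. Linden \cite{lin} reports simulated size distortions of weighted two-sample tests with estimated weights. Other resampling schemes for not identically distributed data are considered by Liu \cite{liu} and Kosorok \cite{kos}; the lower bounds below do not concern them. No earlier determination of the worst-case size of the weighted Cram\'er-von-Mises test is known to the author.

\medskip
The problem leads to the lowest frequency of a vibrating string whose density has a given integral and a bounded $L^2$-norm. Related extremal problems are solved by Krein \cite{kre} for bounded densities, by Beesack and Schwarz \cite{bs} for rearrangements, and by Egorov and Kondratiev \cite{ek} for a single $L^p$-constraint. The square completion used here is in the style of Sz.-Nagy \cite{nag}. The tail expansion for quadratic forms is that of Zolotarev \cite{zol}, in a uniform version.

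\section{Worst-case size for hypotheses given by a specific distribution}\label{spec}
For each $n$, let $X_{1,n},\dots,X_{n,n}$ be independent random vectors in $\R^m$ with arbitrary distribution functions $F_{1,n},\dots,F_{n,n}$. The weights satisfy the conditions of \cite{gai},
\begin{equation}\label{w}
\alpha_{i,n}\ge0,\quad\sum_{i=1}^n\alpha_{i,n}=1,\quad\sqrt n\max_{i\le n}\alpha_{i,n}\to0,\quad\kappa_n:=n\sum_{i=1}^n\alpha_{i,n}^2\to\kappa\in[1,\infty).
\end{equation}
Call $(\alpha_{i,n},F_{i,n})$ a \emph{null array} if (\ref{w}) holds and $G_n:=\sum_i\alpha_{i,n}F_{i,n}$ converges uniformly to a continuous distribution function $G$. Call it \emph{sequential} if $F_{i,n}=F_i$ does not depend on $n$. Put
\begin{gather*}
\hat{\mathbb F}_n(x):=\sum_{i=1}^n\alpha_{i,n}\I(X_{i,n}\le x),\qquad U_n:=\sqrt n(\hat{\mathbb F}_n-G_n),\\
\KS_n:=\sup_x|U_n(x)|,\qquad\CvM_n:=\int U_n^2\,\dd G_n.
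\end{gather*}
For $\alpha\in(0,1)$, let $c_{n;1-\alpha}$ and $d_{n;1-\alpha}$ be the $(1-\alpha)$-quantiles that these statistics would have, with the same weights, if all observations had the distribution $G_n$. The worst-case asymptotic sizes are
\begin{align*}
S_{\KS}(m,\kappa,\alpha)&:=\sup\limsup_{n\to\infty}P(\KS_n\ge c_{n;1-\alpha}),\\
S_{\CvM}(m,\kappa,\alpha)&:=\sup\limsup_{n\to\infty}P(\CvM_n\ge d_{n;1-\alpha}),
\end{align*}
with suprema over all null arrays in $\R^m$ with the given $\kappa$.

\medskip
Let $B_G$ be the centered Gaussian process with covariance $G(\min(x,y))-G(x)G(y)$, and let $B$ be the standard Brownian bridge. Denote by $c_{1-\alpha}$ and $d_{1-\alpha}$ the $(1-\alpha)$-quantiles of $\sup|B|$ and $\int_0^1B^2$. By Corollary 2 in \cite{gai}, the simulated statistics converge in distribution to $\sqrt\kappa\sup|B_G|$ and $\kappa\int B_G^2\,\dd G$. In particular,
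\begin{equation}\label{crit}
c_{n;1-\alpha}\to\sqrt\kappa\,c_{1-\alpha}\quad\text{and}\quad d_{n;1-\alpha}\to\kappa\,d_{1-\alpha}\qquad\text{if }m=1.
\end{equation}
Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables, $\cb(x):=P(\xi^2>x)$ for $x\in\R$, and $\tilde t:=\min(t,1-t)$. Further, $\mathcal H$ is the set of absolutely continuous functions $h\not\equiv0$ on $[0,1]$ with $h(0)=h(1)=0$ and $h'\in L^2$.

\subsection{Results for the univariate Cram\'er-von-Mises test}
For a parameter $b<1$ and $y\in[0,1]$, define
\[
q(y):=\max(y^2-b,0),\qquad R(y):=\sqrt{q(1)^2-q(y)^2},\qquad J_k:=\int_0^1\frac{q(y)^k}{R(y)}\,\dd y,\quad k=0,1,2,
\]
where $q^0:=1$. Put
\begin{equation}\label{par}
K(b):=\frac{J_0J_2}{J_1^2},\qquad\theta:=\frac{8J_0J_1}{\pi^2},\qquad\Pi:=\frac1{R(0)}\int_0^1R(y)\,\dd y.
\end{equation}
Finally, define two functions on $[0,1]$ by
\[
\int_0^{h_*(t)}\frac{\dd y}{R(y)}=2J_0\tilde t,\qquad\rho_*(t):=\frac{J_0}{J_1}\,q\big(h_*(t)\big).
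\]

\begin{lem}\label{string}
The map $K$ is an increasing bijection from $(-\infty,1)$ onto $(1,\infty)$. Let $\kappa=K(b)$. Then $\int\rho_*=1$ and $\int\rho_*^2=\kappa$. For every probability density $\rho$ on $[0,1]$ with $\int\rho^2\le\kappa$ and every $h\in\mathcal H$,
\begin{equation}\label{ineq}
\pi^2\theta\int_0^1h^2\rho\le\int_0^1h'^2,
\end{equation}
with equality iff $\rho=\rho_*$ a.e.\ and $h$ is a multiple of $h_*$. As a function of $\kappa\in(1,\infty)$, $\theta$ decreases strictly, with limits $1$ and $4/\pi^2$.
\end{lem}

From now on, $\theta$ and $\Pi$ are regarded as functions of $\kappa$.

\begin{thm}\label{main}
There is an absolute constant $C_0$ such that, for all $\kappa>1$ and $\alpha\in(0,1)$,
\begin{equation}\label{two}
\cb(\pi^2\theta d_{1-\alpha})\le S_{\CvM}(1,\kappa,\alpha)\le C_0\,\cb(\pi^2\theta d_{1-\alpha}).
\end{equation}
For every fixed $\kappa>1$,
\begin{equation}\label{asy}
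S_{\CvM}(1,\kappa,\alpha)\sim\frac{\alpha^\theta}{\sqrt{2^\theta\,\theta\,\Pi}}\Big(\pi\log\frac1\alpha\Big)^{-(1-\theta)/2}\quad\text{as }\alpha\downarrow0.
\end{equation}
For each $\kappa>1$, there is one sequential null array whose limiting rejection probabilities satisfy both (\ref{two}) and (\ref{asy}).
\end{thm}

If $\kappa$ is unrestricted, the worst case can be given exactly at fixed levels.

\begin{cor}\label{sup}
Assume $\cb(4d_{1-\alpha})\le0.215$, which holds for all $\alpha\le0.05$. Then,
\[
\sup_{\kappa>1}S_{\CvM}(1,\kappa,\alpha)=\lim_{\kappa\to\infty}S_{\CvM}(1,\kappa,\alpha)=\cb(4d_{1-\alpha}).
\]
\end{cor}

\begin{rmk}
\begin{itemize}
\item[a)] For $b=0$, the $J_k$ are beta integrals with $J_2=J_0/3$ and $J_0J_1=\pi/4$, and $2J_0=\varpi=2.622\dots$ is the lemniscate constant. Thus,
\[
\kappa_*:=K(0)=\frac{\varpi^4}{3\pi^2}=1.596\dots,\qquad\theta(\kappa_*)=\frac2\pi.
\]
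\item[b)] In the extremal array, every $F_i$ is symmetric about the median of $G$, and heavier observations lie further out. For $\kappa<\kappa_*$, the numbers $n\alpha_{i,n}$ are bounded away from zero and infinity. For $\kappa>\kappa_*$, a positive fraction of $\sum_i\alpha_{i,n}^2$ is carried by observations whose total weight tends to zero.
\end{itemize}
\end{rmk}

\subsection{Results for prescribed weights}
In practice, the weights are known and only the distributions can be unfavourable. Fix weights with (\ref{w}) and put
\[
\beta_{i,n}:=\frac{\alpha_{i,n}^2}{\sum_j\alpha_{j,n}^2},\qquad\mathcal R_n:=\sum_{i:\alpha_{i,n}>0}\beta_{i,n}\,\delta_{\alpha_{i,n}/\beta_{i,n}}.
\]
The distribution $\mathcal R_n$ has mean one and second moment at most $\kappa_n$. Assume that it converges weakly to some $\mathcal R$, as is always true along a subsequence. With the quantile function $\mathcal R^{-1}$, define
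\[
\rho_{\mathcal R}(t):=\mathcal R^{-1}(2\tilde t),\qquad\theta_{\mathcal R}:=\inf_{h\in\mathcal H}\frac{\int h'^2}{\pi^2\int h^2\rho_{\mathcal R}}.
\]
Let $s(\alpha)$ be the supremum of $\limsup_nP(\CvM_n\ge d_{n;1-\alpha})$ over all univariate null arrays with these weights.

\begin{thm}\label{given}
\begin{itemize}
\item[a)] If $\mathcal R=\delta_1$, then $s(\alpha)=\alpha$ for all $\alpha\in(0,1)$.
\item[b)] If $\mathcal R\ne\delta_1$, then $s(\alpha)>\alpha$ for all $\alpha\in(0,1)$. Moreover, $\theta_{\mathcal R}<1$ and
\[
\cb(\pi^2\theta_{\mathcal R}d_{1-\alpha})\le s(\alpha)\le C_0\,\cb(\pi^2\theta_{\mathcal R}d_{1-\alpha}).
\]
\end{itemize}
\end{thm}

\begin{rmk}\label{linear}
\begin{itemize}
\item[a)] The condition $\mathcal R=\delta_1$ is equivalent to $\sum_i|\alpha_{i,n}-\beta_{i,n}|\to0$, and it holds if $\kappa=1$. If it fails, the proof shows that the level is exceeded even for distributions whose densities are uniformly as close to one on $[0,1]$ as desired.
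\item[b)] For $\alpha_{i,n}$ proportional to $i$, one has $\kappa=4/3$ and $\rho_{\mathcal R}(t)=\frac23|1-2t|^{-1/3}$. The equation $-h''=\pi^2\theta_{\mathcal R}\rho_{\mathcal R}h$ is of Bessel type. It gives $\theta_{\mathcal R}=25j^2/(6\pi^2)\approx0.80$, where $j$ is the first positive zero of the Bessel function of the first kind of order $-3/5$.
\end{itemize}
\end{rmk}

\subsection{Results for the Kolmogorov-Smirnov test and for higher dimensions}
For the Kolmogorov-Smirnov test, the loss is at most logarithmic.

\begin{thm}\label{ks}
\begin{itemize}
\item[a)] $S_{\KS}(1,\kappa,\alpha)=\alpha$ for all $\kappa\ge1$ and $\alpha\in(0,1)$.
\item[b)] For $m\ge2$ and $\kappa>1$, there are positive constants $C_1=C_1(m,\kappa)$ and $C_2=C_2(m)$ such that, for all sufficiently small $\alpha$,
\[
C_1\,\alpha\log(1/\alpha)^{m-1}\le S_{\KS}(m,\kappa,\alpha)\le C_2\,\alpha\log(1/\alpha)^{m-1}.
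\]
\end{itemize}
\end{thm}

For the multivariate Cram\'er-von-Mises test, $\kappa$ gives no control at all.

\begin{thm}\label{multi}
For $m\ge2$, $\kappa>1$ and $\alpha\in(0,1)$, one has $S_{\CvM}(m,\kappa,\alpha)=1$. This remains true if the supremum is restricted to sequential null arrays in which $G$ and all $F_i$ have bounded densities.
\end{thm}

\section{Worst-case size for hypotheses given by a family of distributions}\label{fam}
Let $m=1$ and consider the normal family $\Phi(\cdot-\vartheta)$, $\vartheta\in\R$. The weighted maximum-likelihood estimator is $\hat\vartheta_n=\sum_i\alpha_{i,n}X_{i,n}$. The tests of \cite[Section 3]{gai} replace $G_n$ by $\Phi(\cdot-\hat\vartheta_n)$, both in the statistics and in the simulation of the critical values. Here, even vanishing heterogeneity does not protect the level.

\begin{thm}\label{param}
For every $\kappa>1$, there is a null array with $\sum_i\alpha_{i,n}F_{i,n}=\Phi$ and $\max_i\sup_x|F_{i,n}(x)-\Phi(x)|\to0$ for which both tests with estimated mean reject with probability tending to one, at every level $\alpha\in(0,1)$.
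\end{thm}

This does not contradict Corollary 7 in \cite{gai}, because the array is not sequential and violates the moment condition (C4) there.

\section{Numerical values}\label{num}
Table \ref{tab} evaluates the formulas of Section \ref{spec}; no simulation is involved. The quantiles $d_{0.95}=0.46136$, $d_{0.99}=0.74346$ and $d_{0.999}=1.16786$ are taken from Anderson and Darling \cite{ad}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
&exponent&$\alpha=0.05$&$\alpha=0.01$&$\alpha=0.001$\\\hline
equal weights&$1$&$0.05$&$0.01$&$0.001$\\
weights of Remark \ref{linear} b)&$0.80$&$\ge0.055$&$\ge0.015$&$\ge0.0023$\\
worst weights with $\kappa=\kappa_*$&$2/\pi$&$\ge0.088$&$\ge0.030$&$\ge0.0067$\\
supremum over all $\kappa$&$4/\pi^2$&$0.174$&$0.085$&$0.031$
\end{tabular}
\caption{\label{tab}Worst-case asymptotic size of the univariate Cram\'er-von-Mises test.}
\end{table}

\section{Proofs}\label{proofs}
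Write $\Lambda:=1/(\pi^2\theta)=1/(8J_0J_1)$. Indices with weight zero are omitted.

\begin{proof}[\bf Proof of Lemma \ref{string}]
Fix $b<1$ and put $\kappa:=K(b)$, $a:=J_1/J_0$. Because $R(y)^2\ge(1-b)\min(1-b,1-y^2)$, the $J_k$ are finite and continuous in $b$. On $[0,1/2]$, one has $h_*'=2J_0R(h_*)$, with $h_*(1/2)=1$ and $h_*'(1/2)=0$. The substitution $y=h_*(t)$ gives $\int\rho_*=1$ and $\int\rho_*^2=\kappa$. Differentiation gives
\begin{equation}\label{ode}
-h_*''=8J_0^2\,q(h_*)h_*=\Lambda^{-1}\rho_*h_*,\qquad\text{hence}\qquad\int h_*^2\rho_*=\Lambda\int h_*'^2.
\end{equation}

Let $\rho$ and $h$ be as in the statement, normalized by $\max|h|=1$, and write $y=|h|$. Pointwise,
\begin{equation}\label{s1}
\rho h^2\le b\rho+\rho q(y)\le b\rho+\frac a2\rho^2+\frac{q(y)^2}{2a}
=b\rho+\frac a2\rho^2+\frac{q(1)^2}{2a}-4J_0^2\Lambda R(y)^2,
\end{equation}
because $1/(2a)=4J_0^2\Lambda$. Equality holds throughout iff $\rho=q(y)/a$. Further,
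\begin{equation}\label{s2}
-4J_0^2R(y)^2\le h'^2-4J_0|h'|R(y),
\end{equation}
with equality iff $|h'|=2J_0R(y)$. Since $y$ runs from $0$ to $1$ and back, $\int|h'|R(y)\,\dd t\ge2\int_0^1R$. Integration yields
\[
\int h^2\rho-\Lambda\int h'^2\le b+\frac{a\kappa}2+\frac{q(1)^2}{2a}-8J_0\Lambda\int_0^1R.
\]
For $(h_*,\rho_*)$, every step is an equality. By (\ref{ode}), the right side is therefore zero, and (\ref{ineq}) follows.

Suppose equality holds in (\ref{ineq}). Then (\ref{s2}) is an equality a.e., so that $z(t):=\int_0^{y(t)}R^{-1}$ satisfies $|z'|\le2J_0$ a.e.\ on $\{y<1\}$. Moreover, $z(0)=z(1)=0$, and $z=J_0$ where $y=1$. Thus, the first time with $y=1$ is at least $1/2$ and the last one is at most $1/2$. This forces $z(t)=2J_0\tilde t$, that is, $h=\pm h_*$. Equality in (\ref{s1}) now gives $\rho=\rho_*$.

If two parameters have the same value of $K$, their pairs $(h_*,\rho_*)$ maximize the same quotient and hence coincide. The relation $\rho_*=(h_*^2-b)/a$ near $1/2$ determines $b$, so $K$ is injective. As $\rho_*$ is not constant, $K>1$. For $b<0$, one has $K(b)\le\max\rho_*\le q(1)/q(0)$, which tends to one as $b\to-\infty$. For $b>0$, one has $J_0\ge1/(1-b)$, and the substitution $u=q(y)/q(1)$ gives $\int_{\sqrt b}^1R^{-1}\le\pi/(4\sqrt b)$. Hence, the set $\{\rho_*>0\}$ has length at most $\pi(1-b)/(4\sqrt b)$, and $K(b)\to\infty$ as $b\uparrow1$ by the Cauchy-Schwarz inequality. Being continuous, $K$ is an increasing bijection.

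By the equality case, $\Lambda$ increases strictly with $\kappa$. Likewise, $\rho=1$ and $h(t)=\sin\pi t$ show $\Lambda>\pi^{-2}$. The inequalities $\max h^2\le\frac14\int h'^2$, $\int h^2\le\pi^{-2}\int h'^2$ and $\int|\rho-1|\le\sqrt{\kappa-1}$ imply
\[
\Lambda\le\min\big(\tfrac14,\ \pi^{-2}+\tfrac14\sqrt{\kappa-1}\big).
\]
Finally, $h(t)=\tilde t$ and the uniform density on the central interval of length $1/\kappa$ show $\Lambda\to1/4$ as $\kappa\to\infty$.
\end{proof}

Next, a null array is transformed to the unit cube. Put $H_n:=\sum_i\beta_{i,n}F_{i,n}$, with marginal distribution functions $H_{n,1},\dots,H_{n,m}$. Let $T_{i,n}$ arise from $X_{i,n}$ by replacing the $j$-th coordinate $x_j$ with an independently drawn uniform point of $[H_{n,j}(x_j-),H_{n,j}(x_j)]$. Denote by $\nu_{i,n}$ the distribution of $T_{i,n}$, and also its distribution function. This is the distributional transform, see \cite{rue}. The mixture $\mathbb C_n:=\sum_i\beta_{i,n}\nu_{i,n}$ has uniform marginals, and $X_{i,n}$ is recovered a.s.\ from $T_{i,n}$ by the marginal quantile functions. Consequently, a.s.\ for all $x$,
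\begin{equation}\label{rep}
U_n(x)=\sqrt{\kappa_n}\,V_n\big(H_{n,1}(x_1),\dots,H_{n,m}(x_m)\big),\quad V_n(t):=\sum_i\sqrt{\beta_{i,n}}\big(\I(T_{i,n}\le t)-\nu_{i,n}(t)\big).
\end{equation}

\begin{lem}\label{clt}
Every subsequence has a further subsequence along which $\mathbb C_n$ tends to a copula $\mathbb C$, the covariance function of $V_n$ tends to some $\Gamma$, and $V_n$ converges in distribution in $\ell^\infty([0,1]^m)$ to a continuous centered Gaussian process $V$ with covariance $\Gamma$. The covariance of $B_{\mathbb C}$ minus $\Gamma$ is positive semidefinite.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{clt}]
The covariance of $V_n$ is $\mathbb C_n(\min(s,t))-\sum_i\beta_{i,n}\nu_{i,n}(s)\nu_{i,n}(t)$. Like $\mathbb C_n$, it is $1$-Lipschitz in each coordinate, so the Arzel\`a-Ascoli theorem gives the subsequence. The summands of $V_n$ are bounded by $\max_i\sqrt{\beta_{i,n}}\to0$. The second moments of their increments between $s$ and $t$ add up to at most $\sum_j|s_j-t_j|$. The lower orthants form a Vapnik-\v Chervonenkis class, and $\sum_i\beta_{i,n}=1$. Thus, the central limit theorem under a random entropy condition \cite[Theorem 2.11.1]{vw} applies. The last statement holds because the kernel $\sum_i\beta_{i,n}\nu_{i,n}(s)\nu_{i,n}(t)-\mathbb C_n(s)\mathbb C_n(t)$ is a covariance function.
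\end{proof}

For $m=1$, the limits are described as follows. A \emph{design} $D$ is the distribution of a pair $(r,\nu)$, where $r\ge0$ is a random variable with $\E r=1$ and $\nu$ is a random probability measure on $[0,1]$ whose mean is the Lebesgue measure. Let $\mathcal D_\kappa$ be the set of designs with $\E r^2\le\kappa$, equipped with weak convergence. Given $(r,\nu)$, draw $T$ from $\nu$, so that $T$ is uniform. Put
\[
\rho(t):=\E(r\mid T=t),\qquad\Gamma(s,t):=\min(s,t)-\E\big(\nu[0,s]\,\nu[0,t]\big).
\]
Then $\int\rho=1$ and $\int\rho^2\le\E r^2$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the kernel $\Gamma$ on $L^2(\rho\,\dd t)$, and put
\[
Q:=\sum_{j\ge1}\lambda_j\xi_j^2,\qquad Q':=\sum_{j\ge2}\lambda_j\xi_j^2.
\]
A univariate null array defines the design $D_n\in\mathcal D_{\kappa_n}$ which gives probability $\beta_{i,n}$ to $(\alpha_{i,n}/\beta_{i,n},\nu_{i,n})$.

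\begin{lem}\label{des}
\begin{itemize}
\item[a)] $\mathcal D_\kappa$ is compact, and $D\mapsto(\lambda_j)_{j\ge1}$ is continuous from $\mathcal D_\kappa$ to $\ell^1$.
\item[b)] Every design satisfies $\sum_j\lambda_j\le1/4$ and $\lambda_2\le1/16$.
\item[c)] If $D_n\to D$ along a subsequence, then $D\in\mathcal D_\kappa$ and $P(\CvM_n\ge d_{n;1-\alpha})\to P(Q>d_{1-\alpha})$ along this subsequence.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{des}]
a) The bound on $\E r^2$ gives tightness and uniform integrability, and it is preserved in the limit. Hence, $\mathcal D_\kappa$ is compact and the measure $\rho\,\dd t=\E(r\nu)$ depends weakly continuously on $D$. Because $\nu\{t\}=0$ a.s.\ for each fixed $t$, $\Gamma(s,t)$ is continuous in $D$. By the Lipschitz property, this holds uniformly in $(s,t)$. Let $M$ be the distribution function of $\rho$. The $\lambda_j$ are the eigenvalues of $\Gamma(M^{-1}(u),M^{-1}(v))$ on $L^2[0,1]$. By dominated convergence, this kernel is continuous in $D$ in the Hilbert-Schmidt norm, and its trace is continuous. Thus, each $\lambda_j$ and $\sum_j\lambda_j$ are continuous, and Scheff\'e's lemma applies.

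b) The covariance of $B$ minus $\Gamma$ is positive semidefinite, so it suffices to treat the covariance of $B$. Its trace is $\int t(1-t)\rho(t)\,\dd t\le1/4$. Choose $u$ with $M(u)=1-u$. The process $B$ is the sum of a process of rank one and two bridges on $[0,u]$ and $[u,1]$, all independent. The operators of the two bridges act on orthogonal subspaces, and each has trace at most $u(1-u)/4\le1/16$. The min-max principle gives $\lambda_2\le1/16$.

c) As in a), $D\in\mathcal D_\kappa$ and the covariance of $V_n$ tends to the kernel $\Gamma$ of $D$. Let $X$ have the distribution $G_n$. Its distributional transform with respect to $H_n$ has the distribution $\sum_i\alpha_{i,n}\nu_{i,n}$, which tends to $\rho\,\dd t$. The transform differs from $H_n(X)$ by at most the jump of $H_n$ at $X$. There are at most $1/\varepsilon$ jumps larger than $\varepsilon$, and the largest atom of $G_n$ tends to zero. Therefore, the distribution of $H_n(X)$ tends to $\rho\,\dd t$, too. By (\ref{rep}) and Lemma \ref{clt}, $\CvM_n$ converges in distribution to $\kappa\int V^2\rho$, which has the distribution of $\kappa Q$. Since $Q$ has no atom in $(0,\infty)$, the statement follows from (\ref{crit}).
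\end{proof}

\begin{rmk}\label{ray}
For $f\in L^2(\rho\,\dd t)$, put $g(s):=\int_s^1f\rho$ and $h_f(t):=\int_0^t(g-\int_0^1g)$. The quadratic form of $\Gamma$ at $f$ is the expected variance of $g$ under $\nu$. Together with integration by parts, this gives
\begin{equation}\label{qf}
\langle\Gamma f,f\rangle=\int h_f'^2-\E\Big(\int h_f'\,\dd\nu\Big)^2,\qquad\int h'h_f'=\int hf\rho\quad\text{for }h\in\mathcal H.
\end{equation}
Suppose $\int h^2\rho\le L\int h'^2$ on $\mathcal H$. If $\int f^2\rho=1$, then
\begin{equation}\label{chain}
\int h_f'^2=\int h_ff\rho\le\Big(\int h_f^2\rho\Big)^{1/2}\le\Big(L\int h_f'^2\Big)^{1/2}.
\end{equation}
Hence, $\int h_f'^2\le L$ and $\lambda_1\le L$.
\end{rmk}

Define $t_0\in[0,1/2)$ by $h_*(t_0)^2=\max(b,0)$ and put $N:=\{t:\tilde t<t_0\}$. Let $D_*$ be the design obtained from a uniform variable $T$ by
\[
(r,\nu):=\begin{cases}\big(\rho_*(T),\ \tfrac12(\delta_T+\delta_{1-T})\big),&T\notin N,\\ \big(0,\ \text{uniform distribution on }N\big),&T\in N.\end{cases}
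\]
By Lemma \ref{string}, $D_*\in\mathcal D_\kappa$.

\begin{lem}\label{rigid}
Let $\kappa>1$. Every $D\in\mathcal D_\kappa$ satisfies $\lambda_1\le\Lambda$, and $D_*$ attains equality. If $D\in\mathcal D_\kappa$ and $\lambda_1=\Lambda$, then $\prod_{j\ge2}(1-\lambda_j/\Lambda)=\Pi$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{rigid}]
The inequality follows from Lemma \ref{string} and Remark \ref{ray}. Suppose $\lambda_1=\Lambda$, and let $f$ be a normalized eigenfunction. Then equality holds in (\ref{chain}) with $L=\Lambda$, and the expectation in (\ref{qf}) vanishes. Lemma \ref{string} yields $\rho=\rho_*$ and $\int h_*'\,\dd\nu=0$ a.s. Because $\int\rho_*^2=\kappa\ge\E r^2$, also $r=\rho_*(T)$ a.s.

The function $\rho_*$ is symmetric about $1/2$, vanishes on $N$ and increases strictly on $[t_0,1/2]$. Thus, if $r>0$, then $\nu$ is concentrated on a pair $\{t,1-t\}$. Its two masses are equal, since $h_*'(t)=-h_*'(1-t)\ne0$ for $t\ne1/2$. If $r=0$, then $\nu$ is concentrated on $N$. The values of $h_*'$ on the two components of $N$ are opposite nonzero constants, so each component has mass $1/2$. For $s,t\notin N$, the covariance of the indicators of $[0,s]$ and $[0,t]$ under $\nu$ is therefore $\frac14\I(\tilde T<\min(\tilde s,\tilde t))$ a.s. Hence,
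\[
\rho=\rho_*\qquad\text{and}\qquad\Gamma(s,t)=\tfrac12\min(\tilde s,\tilde t)\quad\text{for }s,t\notin N.
\]
The same identities hold for $D_*$. In both cases, the $\lambda_j$ are the eigenvalues of $\min(s,t)$ on $L^2([0,1/2],\rho_*\,\dd t)$.

Let $y_\omega$ solve $-y''=\omega\rho_*y$ with $y(0)=0$, $y'(0)=1$. The Fredholm series of this kernel is
\[
\prod_{j\ge1}(1-\omega\lambda_j)=1+\sum_{k\ge1}(-\omega)^k\!\!\int\limits_{0<s_1<\dots<s_k<1/2}\!\!s_1(s_2-s_1)\cdots(s_k-s_{k-1})\prod_{l=1}^k\rho_*(s_l)\,\dd s,
\]
which is the Picard series of $y_\omega'(1/2)$. At $\omega=1/\Lambda$, (\ref{ode}) gives $y:=y_\omega=h_*/h_*'(0)$ and $y'(1/2)=0$. So $\Lambda$ is an eigenvalue, and $D_*$ attains equality. With $z:=\partial_\omega y_\omega$ at this point, one has $(y'z-z'y)'=\rho_*y^2$ and $z(0)=z'(0)=0$. Consequently,
\[
\prod_{j\ge2}\Big(1-\frac{\lambda_j}\Lambda\Big)=-\frac{z'(1/2)}\Lambda=\frac{\int_0^{1/2}\rho_*y^2}{\Lambda\,y(1/2)}=\frac{\int_0^{1/2}h_*'^2}{h_*'(0)}=\frac{\int_0^1R}{R(0)}.\qedhere
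\]
\end{proof}

\begin{lem}\label{tail}
Let $L\ge\pi^{-2}$.
\begin{itemize}
\item[a)] There is an absolute constant $C_0$ with $P(L\xi_1^2+Q'>d)\le C_0\,\cb(d/L)$ for all designs and all $d>0$.
\item[b)] If $D^{(k)}\to D$ in $\mathcal D_\kappa$ and $d_k\to\infty$, then, with $Q_k'$ belonging to $D^{(k)}$ and $\lambda_j$ to $D$,
\[
\frac{P(L\xi_1^2+Q_k'>d_k)}{\cb(d_k/L)}\longrightarrow\prod_{j\ge2}(1-\lambda_j/L)^{-1/2}.
\]
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{tail}]
The density of $\xi^2$ is log-convex, hence so is $\cb$ on $[0,\infty)$. With $\cb(0)=1$ and monotonicity, this gives $\cb(x-y)\le\cb(x)/\cb(y)$ for all $x,y\ge0$. Now,
\[
\frac{P(L\xi_1^2+Q'>d)}{\cb(d/L)}=\E\,\frac{\cb((d-Q')/L)}{\cb(d/L)}.
\]
The variable under the expectation is at most $1/\cb(\pi^2Q')$. Because $\pi^2/2<5$, this is at most an absolute constant times $e^{5Q'}$. Lemma \ref{des} b) and $-\log(1-x)\le2x$ on $[0,3/4]$ yield
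\[
\E e^{6Q'}=\prod_{j\ge2}(1-12\lambda_j)^{-1/2}\le e^3.
\]
This proves a), as well as uniform integrability in b). By Lemma \ref{des} a), $Q_k'\to Q'$ in $L^1$. As $x\to\infty$, $\cb(x-y)/\cb(x)\to e^{y/2}$ locally uniformly in $y$. Thus, the limit in b) is $\E e^{Q'/(2L)}$, which is the stated product.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
First, a sequential null array with $D_n\to D_*$ is constructed. Let $I$ be the set of square numbers if $t_0>0$, and let $I$ be empty otherwise. For $i\notin I$, draw $t_i$ independently from the density $\rho_*^2/\kappa$ and put
\[
F_i:=\tfrac12(\delta_{t_i}+\delta_{1-t_i}),\qquad w_{i,n}:=\kappa/\rho_*(t_i).
\]
For $i\in I$, let $F_i$ be uniform on $N$ and put $w_{i,n}:=(2t_0\kappa)^{1/2}n^{1/4}$. Define $\alpha_{i,n}:=w_{i,n}/\sum_jw_{j,n}$. By the strong law of large numbers, a.s.\ for all continuous $\varphi$ on $[0,1]$,
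\[
\frac1n\sum_{i\le n,\,i\notin I}w_{i,n}\varphi(t_i)\to\int\varphi\rho_*,\qquad\frac1n\sum_{i\le n,\,i\notin I}w_{i,n}^2\varphi(t_i)\to\kappa\int_{t_0}^{1-t_0}\varphi.
\]
Since $\kappa/\rho_*(t_i)$ has a finite second moment, also $\max_{i\le n}w_{i,n}=o(\sqrt n)$ a.s. Fix a realization with these properties. The indices in $I$ contribute $o(1)$ to $n^{-1}\sum_iw_{i,n}$ and $2t_0\kappa+o(1)$ to $n^{-1}\sum_iw_{i,n}^2$. So (\ref{w}) holds, $G_n$ tends to the distribution with density $\rho_*$, and $H_n$ tends to the uniform distribution. Both limits are continuous, so the convergence is uniform. In particular, the distributional transform moves the points of $[0,1]$ uniformly by $o(1)$. Further, $\alpha_{i,n}/\beta_{i,n}=(\kappa+o(1))/w_{i,n}$ uniformly in $i$. It follows that $D_n\to D_*$.

Write $d=d_{1-\alpha}$, and let $Q_*$ belong to $D_*$. By Lemma \ref{des}, the constructed array has the limiting rejection probability $P(Q_*>d)$, and
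\begin{equation}\label{sand}
P(Q_*>d)\le S_{\CvM}(1,\kappa,\alpha)\le p(d):=\sup_{D\in\mathcal D_\kappa}P(Q>d).
\end{equation}
By Lemma \ref{rigid}, $Q_*\ge\Lambda\xi_1^2$ and $Q\le\Lambda\xi_1^2+Q'$ on $\mathcal D_\kappa$. With Lemma \ref{tail} a), this proves (\ref{two}).

Lemmas \ref{rigid} and \ref{tail} b) give $P(Q_*>d)\sim\Pi^{-1/2}\cb(d/\Lambda)$ as $d\to\infty$. For the matching upper bound, let $d_k\to\infty$ and choose $D^{(k)}\in\mathcal D_\kappa$ with $P(Q_k>d_k)\sim p(d_k)$. By compactness, assume $D^{(k)}\to D$. If $\lambda_1(D)<\Lambda$, choose $L$ with $\max(\lambda_1(D),\pi^{-2})<L<\Lambda$. Then Lemma \ref{tail} a) gives $p(d_k)=O(\cb(d_k/L))$, contradicting $p(d_k)\ge\cb(d_k/\Lambda)$. Hence, $\lambda_1(D)=\Lambda$. Lemma \ref{tail} b) with $L=\Lambda$ and Lemma \ref{rigid} now give $\limsup_kp(d_k)/\cb(d_k/\Lambda)\le\Pi^{-1/2}$. Thus, all three terms in (\ref{sand}) are equivalent to $\Pi^{-1/2}\cb(\pi^2\theta d)$.

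It remains to express $d$ by $\alpha$. Apply Lemma \ref{tail} b) to the design with $r=1$ and $\nu$ the Lebesgue measure, for which $\lambda_j=(j\pi)^{-2}$. Since $\prod_{j\ge2}(1-j^{-2})=1/2$, it gives $\alpha\sim\sqrt2\,\cb(\pi^2d)$. Put $\ell:=\log(1/\alpha)$. From $\cb(x)\sim(\pi x/2)^{-1/2}e^{-x/2}$, one obtains $\pi^2d/2\sim\ell$ and $e^{-\pi^2d/2}\sim\alpha(\pi\ell/2)^{1/2}$. Therefore,
\[
\cb(\pi^2\theta d)\sim(\pi\theta\ell)^{-1/2}\alpha^\theta(\pi\ell/2)^{\theta/2},
\]
and (\ref{asy}) follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{sup}]
Sz\'ekely and Bakirov \cite{sb} show that a positive semidefinite quadratic form $Y$ in centered Gaussian variables with $\E Y=1$ satisfies $P(Y\ge x)\le\cb(x)$ whenever $\cb(x)\le0.215$. Apply this to the normalized partial sums of $Q$. Because $\E Q\le1/4$, it gives $P(Q>d_{1-\alpha})\le\cb(4d_{1-\alpha})$ for every design. The upper bound follows from (\ref{sand}). The lower bound follows from (\ref{two}), since $\pi^2\theta\to4$.
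\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{given}]
In every limit design, $r$ has the distribution $\mathcal R$. If $\mathcal R=\delta_1$, then $\rho=1$. Hence, $\lambda_j\le(j\pi)^{-2}$ for all $j$ and $P(Q>d_{1-\alpha})\le\alpha$. Identically distributed observations give equality. This proves a).

Now, assume $\mathcal R\ne\delta_1$ and put $L:=1/(\pi^2\theta_{\mathcal R})$. The density $\rho_{\mathcal R}$ is a nonconstant nondecreasing function of $\tilde t$. So $\int\sin^2(\pi t)\rho_{\mathcal R}(t)\,\dd t>1/2$, and $\theta_{\mathcal R}<1$. Let $h^\sharp$ be the rearrangement of $|h|$ which is symmetric and decreasing about $1/2$. As in \cite{bs}, the inequalities of Hardy-Littlewood and P\'olya-Szeg\H o give
\[
\int h^2\rho=\E\big(rh(T)^2\big)\le\int(h^\sharp)^2\rho_{\mathcal R}\le L\int\big((h^\sharp)'\big)^2\le L\int h'^2.
\]
The upper bound follows from Remark \ref{ray} and Lemmas \ref{des} and \ref{tail} a). The same inequalities show that the infimum defining $\theta_{\mathcal R}$ may be restricted to symmetric $h$.

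For the lower bound, order the weights decreasingly and let $F_{i,n}$ be uniform on
\[
\Big\{t\in[0,1]:\sum_{j<i}\beta_{j,n}<2\tilde t\le\sum_{j\le i}\beta_{j,n}\Big\}.
\]
Then $H_n$ is uniform and $G_n$ has the density $\rho_{\mathcal R_n}$, which tends to $\rho_{\mathcal R}$ in $L^1$. In every limit design, $\rho=\rho_{\mathcal R}$ and $\nu$ is symmetric about $1/2$. For symmetric $h\in\mathcal H$, take $f=h$ in (\ref{qf}). Then $h_f'$ is antisymmetric, so the expectation there vanishes. By the Cauchy-Schwarz inequality,
\[
\lambda_1\int h^2\rho\ge\int h_f'^2\ge\frac{(\int h^2\rho)^2}{\int h'^2}.
\]
Thus, $\lambda_1\ge L$ and $s(\alpha)\ge\cb(d_{1-\alpha}/L)$.

It remains to prove $s(\alpha)>\alpha$ at every level. Put
\[
\sigma_{i,n}:=\operatorname{sign}(\alpha_{i,n}-\beta_{i,n}),\qquad a_{i,n}:=\tfrac12\Big(\sigma_{i,n}-\sum_j\beta_{j,n}\sigma_{j,n}\Big)\in[-1,1].
\]
Then $\sum_i\beta_{i,n}a_{i,n}=0$ and $\sum_i\alpha_{i,n}a_{i,n}\to\gamma:=\frac12\int|x-1|\,\mathcal R(\dd x)\in(0,1]$. Along a subsequence, $\sum_i\beta_{i,n}a_{i,n}^2\to v\in[0,1]$. For $0\le\varepsilon\le1/2$, let $F_{i,n}$ have the density $1-\varepsilon a_{i,n}\cos2\pi t$ on $[0,1]$. Along the subsequence, every limit design has $\rho(t)=1-\varepsilon\gamma\cos2\pi t$, and its $\Gamma$ is the covariance of
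\[
V(t)=\sum_{j\ge1}e_j\xi_j\frac{\sqrt2\sin j\pi t}{j\pi},\qquad e_2:=\sqrt{1-\varepsilon^2v/2},\quad e_j:=1\text{ for }j\ne2.
\]
Write $Q_\varepsilon:=\int V^2\rho=\sum_{j,k}A_\varepsilon(j,k)\xi_j\xi_k$. The operator $A_\varepsilon$ is continuously differentiable in $\varepsilon$ in the trace norm and satisfies $A_\varepsilon\ge A_0/4$. The operator $A_0$ is diagonal with entries $(j\pi)^{-2}$, and the diagonal of the derivative $\dot A_0$ is $(\gamma/(2\pi^2),0,0,\dots)$. The characteristic function $\varphi_\varepsilon$ of $Q_\varepsilon$ satisfies
\[
\partial_\varepsilon\varphi_\varepsilon(u)=\mathrm iu\operatorname{tr}\big((1-2\mathrm iuA_\varepsilon)^{-1}\dot A_\varepsilon\big)\varphi_\varepsilon(u),\qquad
\partial_\varepsilon\varphi_\varepsilon(u)\big|_{\varepsilon=0}=\frac{\mathrm iu\gamma}{2\pi^2}\,\frac{\varphi_0(u)}{1-2\mathrm iu/\pi^2}.
\]
The trace is bounded, and $|\varphi_\varepsilon(u)|\le|\varphi_0(u/4)|$, which is integrable. Hence, the inversion formula
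\[
P(Q_\varepsilon>d)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-\mathrm iud}\varphi_\varepsilon(u)\big)\frac{\dd u}u
\]
may be differentiated under the integral. The derivative at $\varepsilon=0$ is $\gamma/(2\pi^2)$ times the density at $d$ of the sum of $Q_0$ and an independent exponential variable with mean $2/\pi^2$. This is positive for every $d>0$. So $P(Q_\varepsilon>d_{1-\alpha})>\alpha$ for all small $\varepsilon>0$.
\end{proof}

\begin{rmk}\label{twopart}
The remaining examples use the following weights, for $\kappa>1$. Let $\alpha_{i,n}$ be proportional to $(\kappa-1)^{1/2}n^{1/4}$ if $i$ is a square number and to $1$ otherwise. Then (\ref{w}) holds, and the total weight $p_n$ of the square numbers is of order $n^{-1/4}$. Suppose $F_i=F^*$ for square numbers and $F_i=G$ otherwise, with continuous $G$ and $F^*$. Then $G_n=(1-p_n)G+p_nF^*$, so this is a sequential null array. Donsker's theorem, applied to both groups, shows that $U_n$ converges in distribution to $B_G+\sqrt{\kappa-1}\,B_{F^*}$, with independent summands.
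\end{rmk}

\begin{proof}[\bf Proof of Theorem \ref{ks}]
Write $c=c_{1-\alpha}$. The first marginal of $G$ is continuous, so $\sup|B_G|$ is stochastically at least $\sup|B|$. Thus, $\liminf_nc_{n;1-\alpha}\ge\sqrt\kappa\,c$. By (\ref{rep}), Lemma \ref{clt} and Anderson's inequality \cite{and},
\[
S_{\KS}(m,\kappa,\alpha)\le\sup_{\mathbb C}P(\sup|B_{\mathbb C}|\ge c),
\]
where $\mathbb C$ runs through the $m$-dimensional copulas. For $m=1$, the right side is $\alpha$, and identically distributed observations attain it. This proves a).

Adler and Brown \cite{ab} show that, for large $x$, $P(\sup B_{\mathbb C}>x)$ is at most a constant times $x^{2(m-1)}e^{-2x^2}$, uniformly in $\mathbb C$. They also give a lower bound of the same order for the uniform distribution on $[0,1]^m$. Since $\alpha\sim2e^{-2c^2}$, the upper bound in b) follows.

For the lower bound, use Remark \ref{twopart}. Let $F^*$ be uniform on $[0,1]^m$, and let $G$ be the distribution of $(Y,\dots,Y)$ with $Y$ uniform on $[-1,0]\cup[1,2]$. Then $\sup|B_G|$ has the distribution of $\sup|B|$, so $c_{n;1-\alpha}\to\sqrt\kappa\,c$. On $[0,1]^m$, the process $B_G$ equals a single normal variable $Z$ with variance $1/4$. With $u:=\kappa^{-1/2}$ and $v:=(1-u^2)^{1/2}$,
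\[
S_{\KS}(m,\kappa,\alpha)\ge P(uZ+v\sup B_{F^*}>c)\ge\sqrt{\frac2\pi}\int_0^1e^{-2(uc+y)^2}P\Big(\sup B_{F^*}>vc-\frac{uy}v\Big)\dd y.
\]
Because $(uc+y)^2+(vc-uy/v)^2=c^2+y^2/v^2$, the right side is at least a positive constant times $c^{2(m-1)}e^{-2c^2}$ for large $c$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{multi}]
Use Remark \ref{twopart}. For $\varepsilon\in(0,1)$, let $G$ be uniform on $\{x\in[0,1]^m:|x_1+x_2-1|\le\varepsilon\}$, and let $F^*$ be uniform on $[-2,-1]^m\cup[2,3]^m$. The support of $G$ has volume at least $\varepsilon$, and its part below any of its points has volume at most $2\varepsilon^2$. So $G\le2\varepsilon$ on this support.

The simulated statistic has the expectation $\kappa_n\int G_n(1-G_n)\,\dd G_n$. Markov's inequality therefore gives $\limsup_nd_{n;1-\alpha}\le2\kappa\varepsilon/\alpha$. On $[0,1]^m$, the process $B_{F^*}$ equals a single normal variable $Z$ with variance $1/4$. Since $\CvM_n\ge(1-p_n)\int U_n^2\,\dd G$,
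\[
\liminf_{n\to\infty}P(\CvM_n\ge d_{n;1-\alpha})\ge P\Big(\int\big(B_G+\sqrt{\kappa-1}\,Z\big)^2\dd G>\frac{2\kappa\varepsilon}\alpha\Big).
\]
As $\E\int B_G^2\,\dd G\le2\varepsilon$, the right side tends to one as $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{param}]
Take the weights of Remark \ref{twopart}. It suffices to define the array for large $n$. Let $M_n$ satisfy $P(|\xi|>M_n)=p_n$, so that $M_n\to\infty$ and $M_n=O(\sqrt{\log n})$. Let $\Psi_n$ be the distribution of $\xi$ given $|\xi|>M_n$. Assign the distributions
\[
F_n^*:=(1-M_n^{-1})\Phi+M_n^{-1}\Psi_n\qquad\text{and}\qquad\frac{\Phi-p_nF_n^*}{1-p_n}
\]
to the square numbers and to the other indices, respectively. The second is a probability measure because $p_n\Psi_n\le\Phi$ as measures. Both are symmetric and tend to $\Phi$ in total variation, and the weighted mixture is $\Phi$.

The variance of $\sqrt n\,\hat\vartheta_n$ is at least $(\kappa-1+o(1))M_n$ and is $O(\log n)$. The third absolute moments of its summands add up to $O(n^{-1/4}M_n^3)=o(1)$. By Lyapunov's theorem and Chebyshev's inequality, $\sqrt n|\hat\vartheta_n|\to\infty$ and $\hat\vartheta_n\to0$ in probability. On the other hand, $\sqrt n\sup|\hat{\mathbb F}_n-\Phi|$ is tight by (\ref{rep}) and Lemma \ref{clt}. For $|\vartheta|\le1$, the norm of $\Phi-\Phi(\cdot-\vartheta)$ in $L^2(\Phi(\cdot-\vartheta))$ is at least a positive constant times $|\vartheta|$. By the triangle inequality, the Cram\'er-von-Mises statistic tends to infinity in probability. It is at most the square of the Kolmogorov-Smirnov statistic, so the latter tends to infinity, too.

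By translation invariance, the critical values are those for standard normal observations. In that case, the Kolmogorov-Smirnov statistic is at most $\sqrt n\sup|\hat{\mathbb F}_n-\Phi|+\sqrt n|\hat\vartheta_n|$, which is tight. So both critical values are bounded, and the statement follows.
\end{proof}

\end{document}
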